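# One non-Gaussian pair copula density makes sparse Gaussian DAGs PSPACE-hard to approximate

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Gaussian model on a directed acyclic graph (DAG) can be parametrized by one Gaussian pair copula per arrow. Exchanging these for other copulas gives a pair-copula Bayesian network. We ask which copulas can be admitted without losing tractability, and show that no copula with a density can, not even on one arrow. Let $C$ be any non-Gaussian bivariate copula with a density. Consider networks with at most two parents per node, with $C$ on exactly one arrow, and with Gaussian copulas from a suitable fixed finite set on all others. In the worst case, it is PSPACE-hard to decide whether two given variables have correlation close to $1$ or close to $-1$. This holds even for DAGs with an R-vine representation whose truncation level is an absolute constant. Gaussian networks of this kind can be evaluated in polynomial time. Hence, unless P = PSPACE, tractability characterizes the Gaussian copulas among all bivariate copulas with a density.

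## 1 Introduction

Sparse Gaussian DAGs describe high dimensional dependence with few parameters, and computing with them only requires linear algebra. However, they capture neither tail dependence nor asymmetry. Pair-copula Bayesian networks (PCBNs), see Kurowicka and Cooke (2005), Bauer et al. (2012) and Bauer and Czado (2016), keep the DAG and attach an arbitrary bivariate copula to each arrow. Simulating them requires conditional distribution functions which are in general given by integrals.

Several ways around these integrals have been proposed. Hanea et al. (2006) return to Gaussian copulas. Müller and Czado (2016) first translate a sparse Gaussian DAG into a sparse regular vine (R-vine), and only then admit non-Gaussian copulas. Derumigny et al. (2025) characterize the DAGs on which the usual recursion for conditional distribution functions needs no integration. Each approach gives up either the copula families or the freedom to choose the DAG.

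One may hope that less has to be given up. There might be a second tractable family, such as the Student-t or Frank copulas. Monte Carlo methods might cope with a few non-Gaussian arrows. Finally, the difficulty might vanish when the DAG has a truncated R-vine representation, since its treewidth is then bounded.

Our goal is to show that all three hopes fail simultaneously in the worst case. For every non-Gaussian copula with a density, one occurrence in an otherwise Gaussian network makes it PSPACE-hard to distinguish correlations near $1$ from correlations near $-1$. Two parents per node, a constant truncation level and finitely many Gaussian parameters suffice. The numbers of parents and of non-Gaussian arrows are both optimal.

This differs from the classical hardness of inference in Bayesian networks (Cooper, 1990; Dagum and Luby, 1993). There, the transition kernels are part of the input, and forward simulation approximates unconditional probabilities to any fixed additive error. In a PCBN, the kernel of a node depends on the joint law of its parents.

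Some ideas behind our proof come from other fields. Abrams and Lloyd (1998) and Aaronson (2005) use nonlinear quantum mechanics to amplify exponentially small quantities. Lloyd and Braunstein (1999) obtain universal quantum computation from Gaussian operations and a repeatedly applied nonlinear one. Yardim et al. (2024) encode circuits in law-dependent kernels of mean-field games. Our difficulty is that the non-Gaussian component cannot be designed and is available only once. The whole computation has to be carried out by fixed, noisy Gaussian copulas.

Sections 2 and 3 introduce R-vines and PCBNs. Section 4 contains the main theorem, its proof and its consequences, and Section 5 concludes. Two auxiliary proofs are deferred to the appendix.

## 2 Dependence modeling with R-vines

An R-vine on $d$ variables (Bedford and Cooke, 2002) is a sequence of trees $T_1,\dots,T_{d-1}$. The nodes of $T_1$ are the variables, and the nodes of $T_{i+1}$ are the edges of $T_i$. Two nodes of $T_{i+1}$ may be joined only if, as edges of $T_i$, they have a common endpoint. This is the proximity condition.

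An edge of $T_i$ involves $i+1$ variables and is written $j,\ell\,|\,D$, where $D$ consists of the $i-1$ variables common to both endpoints. Assigning a bivariate copula to each edge defines an R-vine copula. It can be simulated recursively without integration, see Aas et al. (2009). It is *$k'$-truncated* if all edges beyond $T_{k'}$ carry the independence copula.

Throughout, all variables have standard normal margins, with density $\varphi$ and distribution function $\Phi$. *Gaussian copulas* have a parameter in $(-1,1)$ and include the independence copula.

## 3 Graphical models

### 3.1 DAGs and their R-vine representations

A *$k$-DAG* is a DAG with at most $k$ parents per node. The following notion is due to Müller and Czado (2016).

**Definition 3.1 (R-vine representation).** A *$k'$-truncated R-vine representation* of a DAG is an R-vine such that $D$ d-separates $j$ from $\ell$ for each edge $j,\ell\,|\,D$ beyond $T_{k'}$.

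We construct DAGs by creating one node at a time. A node is *alive* from its creation until the creation of its last child. Designated output nodes stay alive until the end.

**Proposition 3.2 (Few alive nodes).** *If at most $k'+1$ nodes are alive at any time, the DAG has a $k'$-truncated R-vine representation.*

This is a special case of the connection between vines and strongly chordal graphs found by Zhu and Kurowicka (2022). See Appendix A.1 for a direct proof.

### 3.2 Pair-copula Bayesian networks

We identify nodes with their random variables. In a PCBN, the parents $w_1,\dots,w_k$ of a node $Z$ are ordered. The arrow $w_j\to Z$ carries the copula of $(Z,w_j)$ given $w_1,\dots,w_{j-1}$. Define the *residual*
$$R(z\,|\,x)=\Phi^{-1}\big(F_{z|x}(z\,|\,x)\big).$$
It is standard normal and independent of $x$.

Suppose the arrows into $Z$ carry Gaussian copulas with parameters $\rho_j$. Then
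$$R(Z\,|\,w_1,\dots,w_{j-1})=\rho_jR(w_j\,|\,w_1,\dots,w_{j-1})+(1-\rho_j^2)^{1/2}R(Z\,|\,w_1,\dots,w_j).$$
For two parents $x,z$, this gives
$$Z=\alpha x+\beta R(z\,|\,x)+\gamma\varepsilon,\qquad \gamma=(1-\alpha^2-\beta^2)^{1/2}>0, \tag{3.1}$$
where $\alpha=\rho_1$, $\beta=\rho_2(1-\rho_1^2)^{1/2}$, and $\varepsilon$ is fresh standard normal noise.

We abbreviate (3.1) by $Z=[\alpha x+\beta R(z\,|\,x)]$ and put $\kappa=\beta/\gamma$. Thus, brackets indicate that noise is added to obtain variance one. We write $[\alpha x]$ for a node with one parent. If $x$ and $z$ are independent, then $R(z\,|\,x)=z$, and we write $[\alpha x+\beta z]$. A *root* is a node without parents.

**Example 3.3 (Magnifying a correlation).** Let $(x,y)$ be Gaussian with small correlation $\rho$, and let $V=[\beta R(y\,|\,x)]$. To first order in $\rho$, we have $V=\beta y+\gamma(\varepsilon-\kappa\rho x)$. Hence $R(V\,|\,y)$ has correlation approximately $-\kappa\rho$ with $x$.

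**Proposition 3.4 (Gaussian networks).** *Fix $k$ and a finite set $\Gamma\subset(-1,1)$ of numbers with rational squares. Consider PCBNs on $k$-DAGs with $d$ nodes whose copulas are all Gaussian with parameters in $\Gamma$. Their correlation matrices can be computed within $2^{-b}$ in time polynomial in $d$ and $b$.*

*Proof.* The residuals are linear and are obtained from the Cholesky factor of the correlation matrix of the parents. Each node contains fresh noise whose variance is bounded below, so the determinant of this matrix is bounded below as well. Each new correlation is therefore a uniformly Lipschitz function of boundedly many earlier ones. Working with $O(d+b)$ digits suffices. ∎

## 4 Allowing for one non-Gaussian pair copula

### 4.1 Main result

Given a copula $C$, a finite set $\Gamma\subset(-1,1)$ and an integer $k'$, we consider PCBNs with the following properties.

**A1.** The graph is a 2-DAG with a $k'$-truncated R-vine representation.

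**A2.** Exactly one arrow carries $C$. All other arrows carry Gaussian copulas with parameters in $\Gamma$.

Such a network is a graph with labels from a fixed finite alphabet. In particular, the input contains no numbers of high precision.

**Theorem 4.1 (One non-Gaussian pair copula).** *There is an absolute constant $k'$ with the following property. Let $C$ be any non-Gaussian bivariate copula with a density, and let $0<\zeta<1$. Then there is a finite set $\Gamma$ of numbers with rational squares for which the following problem is PSPACE-hard. Given a PCBN satisfying A1 and A2 and two of its nodes $Z,Z'$, distinguish*
$$\operatorname{corr}(Z,Z')\ge1-\zeta\qquad\text{from}\qquad\operatorname{corr}(Z,Z')\le-1+\zeta .$$

The proof stores a function $F$ as a tiny conditional correlation $E[AB\,|\,S]\approx\delta F(S)$. Gaussian copulas can amplify and copy such a correlation (Sections 4.2 and 4.3). The copula $C$ is needed only to produce one nonconstant function (Section 4.4). Sums, products and conditional expectations of stored functions (Section 4.5) then evaluate quantified Boolean formulas (Section 4.6).

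We write $K$ for constants which may change from line to line, $\nu$ for the standard Gaussian measure in any dimension, and $h_j$ for the orthonormal Hermite polynomials. The part of a function $v$ of Hermite degree $n$ is $v^{(n)}$. We use two standard facts, see Janson (1997).

- *Mehler's formula:* the conditional $\nu$-density of $[rx]$ given $x$ is $\sum_jr^jh_j(x)h_j(\cdot)$.
- *Hypercontractivity:* $\|v^{(n)}\|_{L^q(\nu)}\le(q-1)^{n/2}\|v^{(n)}\|_{L^2(\nu)}$ for $q\ge2$.

We also use the implication
$$\Phi(y')=\Phi(y)+\varphi(y)a\quad\Longrightarrow\quad\min(1,|y'-y-a|)\le K(1+|y|)^2a^2. \tag{4.1}$$
It is trivial unless $(1+|y|)|a|$ is small. In that case, it follows from $\varphi(y+h)/\varphi(y)=1+O((1+|y|)|h|)$ for $|h|\le2|a|$.

### 4.2 Small deviations from a Gaussian network

Fix a node $S$, called the *control*. A *pair on $S$* consists of two nodes $A,B$, each of which is independent of $S$. For $i,j\ge1$, put $a_{ij}(s)=E[h_i(A)h_j(B)\,|\,S=s]$, so that $|a_{ij}|\le1$. Define the *signal*, the *impurity* and the *size* of the pair by
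$$f=a_{11},\qquad\eta=\sup_{(i,j)\ne(1,1)}4^{-i-j}\|a_{ij}\|_\infty,\qquad\sigma=\max(\|f\|_\infty,\eta).$$
Hölder's inequality and hypercontractivity give
$$E\big[|h_i(A)h_j(B)|^8\,\big|\,S\big]^{1/8}\le4^{i+j}\qquad(i,j\ge0). \tag{4.2}$$

Let $r\le1/32$ be a power of two, to be fixed in Lemma 4.3. Given $S=s$, the *smoothed pair* $\xi_1=[rA]$, $\xi_2=[rB]$ has $\nu$-density $D_0=1+p_0$, where
$$p_0=\sum_{i,j\ge1}r^{i+j}a_{ij}(s)h_i(\xi_1)h_j(\xi_2).$$
For functions of $(s,\xi)$, put $\|v\|_q=\operatorname{ess\,sup}_s\|v(s,\cdot)\|_{L^q(\nu)}$. Degrees always refer to $\xi$. We have $\|p_0^{(n)}\|_2\le(8r)^n\eta$ for $n\ge3$.

A *block* is a fixed sequence of further nodes, each a root or of the form (3.1). Parents are taken from $\xi_1,\xi_2$ and earlier nodes of the block. We also allow $x=S$ with $\alpha=0$.

Each node $Z$ of the block adds a coordinate $\xi_Z$ to the vector $\xi$, in such a way that all these nodes are linear forms of unit length in $\xi$. For a root, put $\xi_Z=Z$. Otherwise, let $y$ be the unit form obtained from $z$ by Gram–Schmidt orthogonalization against $x$, or $y=z$ if $x=S$. Then $R:=R(z\,|\,x)=R(y\,|\,x)$, and we write
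$$Z=\alpha x+\beta y+\gamma\xi_Z,\qquad\xi_Z=\varepsilon+\kappa(R-y). \tag{4.3}$$

Let $D$ be the conditional $\nu$-density of $\xi$ given $S$. Let $E_0$ denote expectation when $(S,\xi)$ is standard Gaussian. We define the first order part $p$ of $D$ by starting from $p_0$. At each node (4.3), we replace $p$ by $p+\kappa t\xi_Z$, where
$$t=-\sum_{j\ge1}j^{-1/2}\,E_0[p\,h_j(y)\,|\,x]\,h_{j-1}(y). \tag{4.4}$$
Passing from $p$ to $t\xi_Z$ preserves degrees, and
$$\|(t\xi_Z)^{(n)}\|_2\le\|p^{(n)}\|_2. \tag{4.5}$$

**Lemma 4.2 (First order expansion).** *At each node of a fixed block,*
$$\big\|\min(1,|R-y-t|)\big\|_2=O(\sigma^2),\qquad\big\|\sqrt D-1-p/2\big\|_2=O(\sigma^2).$$
*The first constant depends only on the preceding nodes.*

*Proof.* By (4.5), $\|p^{(n)}\|_2=O(4^{-n}\sigma)$ throughout the block. Hypercontractivity gives $\|p\|_8+\|t\|_8=O(\sigma)$.

The second claim holds initially because $|\sqrt{D_0}-1-p_0/2|\le p_0^2/2$. Roots do not affect it. Assume that it holds before a node (4.3), and put $u=p/2$ and $e=\sqrt D-1-u$. Then
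$$q:=D-1-p=u^2+e(1+u+\sqrt D),\qquad|q|\le(2u^2+2|e|)+2e^2. \tag{4.6}$$

*The residual.* Since $x$ is exactly standard normal, $E_0[D\,|\,x]=1$. The conditional $\nu$-density of $y$ given $x$ is therefore
$$E_0[D\,|\,x,y]=1+E_0[p\,|\,x,y]-E_0[p\,|\,x]+b,\qquad b=E_0[q\,|\,x,y]-E_0[q\,|\,x].$$
By (4.6) and Jensen's inequality, $|b|\le b_1+b_2$ for nonnegative functions of $(x,y)$ with $\|b_1\|_2=O(\sigma^2)$ and $\|b_2\|_1=O(\sigma^4)$. Using $\int_{-\infty}^yh_j\varphi=-j^{-1/2}h_{j-1}(y)\varphi(y)$, we obtain
$$\Phi(R)=\Phi(y)+\varphi(y)(t+w),\qquad\varphi(y)w=\int_{-\infty}^yb\varphi=-\int_y^\infty b\varphi .$$

For fixed $x$, let $Hv(y)$ be the $\nu$-average of $v$ over the half-line which starts at $y$ and points away from zero. The Mills ratio bound gives $(1+|y|)|w|\le KH|b|$. On each half-axis, $H$ is Hardy's averaging operator in the variable $\Phi(-|y|)$, so $\|Hb_1\|_2\le2\|b_1\|_2$. Moreover, $Hb_2\le\int b_2\varphi\,dy/\Phi(-|y|)$, which yields $\|\min(1,Hb_2)\|_2^2\le4\|b_2\|_1$. By (4.1),
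$$\min(1,|R-y-t|)\le K\min(1,H|b|)+K(1+|y|)^2t^2.$$
This proves the first claim.

*The new density.* Put $n_a=\exp(a\xi_Z/2-a^2/4)$. By (4.3), the square root of the new density is $\sqrt D\,n_{\kappa(R-y)}$. Its difference from $1+u+\kappa t\xi_Z/2$ equals
$$e\,n_{\kappa(R-y)}+(1+u)\big(n_{\kappa(R-y)}-n_{\kappa t}\big)+\big(n_{\kappa t}-1-\kappa t\xi_Z/2\big)+u(n_{\kappa t}-1).$$
The curve $a\mapsto n_a$ lies on the unit sphere of $L^2(\nu)$ and has bounded first and second derivatives. Thus, the $L^2$ norm of the display in the variable $\xi_Z$ is at most
$$|e|+K(1+|u|)\min(1,|R-y-t|)+Kt^2+K|ut|.$$
Since $(1+|u|)v\le2v+u^2$ for $0\le v\le1$, this has norm $O(\sigma^2)$. ∎

### 4.3 Amplifying and copying a signal

A *stage of gain* $m\in\{1,2\}$ smooths a pair and appends the following block, in which $X$ is a root:
$$\begin{aligned}
Q&=[\tfrac12X+\tfrac12\xi_1],&Y&=[\tfrac12Q+\tfrac12R(\xi_2\,|\,Q)],\\
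V_0&=[\beta_0R(\xi_2\,|\,Q)],&V_1&=[\beta_1R(Y\,|\,S)],\\
U_0&=[\tfrac12R(V_0\,|\,\xi_2)],&U_1&=[\tfrac12R(V_1\,|\,Y)],\\
U&=[\tfrac12U_0+\tfrac12R(U_1\,|\,U_0)],\qquad&W&=[\tfrac12R(U\,|\,S)].
\end{aligned}$$
We choose $\beta_0,\beta_1$ such that the corresponding ratios $\beta/\gamma$ are $\kappa_0=-32m/r^2$ and $\kappa_1=-256m/r^2$. The output $(X,W)$ is again a pair on $S$. As in Example 3.3, $V_0$ magnifies the mean of the signal, while $V_1$ magnifies its deviation from the mean.

**Lemma 4.3 (One stage).** *There are absolute constants $r,K$ such that the output has signal $f'$ and impurity $\eta'$ with*
$$\|f'-mf\|_\infty\le K\sigma^2,\qquad\eta'\le\eta/2+K\sigma^2 .$$

*Proof.* As a linear form, $W$ is $(\xi_{V_0}+\xi_{V_1})/8$ plus a combination of $\xi_{U_0},\xi_{U_1},\xi_U,\xi_W$. In particular, $\xi_1,\xi_2,X,W$ are orthonormal. Put $h=h_i(X)h_j(W)$. By (4.6), the Cauchy–Schwarz inequality and (4.2),
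$$\Big\|a'_{ij}-\int hp\,d\nu\Big\|_\infty\le\|u\|_4^2+\|e\|_2\big(\|h(1+u)\|_2+\|h\sqrt D\|_2\big)=O(4^{i+j}\sigma^2). \tag{4.7}$$

*Degree two.* Put $\rho=r^2f(s)$, $\bar\rho=E\rho(S)$ and $c(z,z')=\int zz'p\,d\nu$. By (4.4),
$$t^{(1)}=-E[c(x,y)]\,x-\tfrac12E[c(y,y)]\,y\quad(x\ne S),\qquad t^{(1)}=-\tfrac12c(y,y)\,y\quad(x=S).$$
We start from $p_0^{(2)}=\rho\xi_1\xi_2$. At $Q$ we get $t^{(1)}=0$. At $Y$ and $V_0$ we get $t^{(1)}=-\bar\rho Q/2$. Consequently, $c(Y,Y)=(\rho-\bar\rho)/4$. After $V_1$, we have
$$p^{(2)}=\rho\xi_1\xi_2-\frac{\bar\rho}{2\sqrt2}Q\xi_Y-\frac{\kappa_0\bar\rho}2Q\xi_{V_0}-\frac{\kappa_1(\rho-\bar\rho)}8Y\xi_{V_1}.$$
The last four nodes have $t^{(1)}=0$. For $U_1$, this uses $E(\rho-\bar\rho)=0$. The coefficients of $X$ in $Q$ and $Y$ are $1/2$ and $1/4$, so
$$\int XWp\,d\nu=-\frac{\kappa_0\bar\rho}{32}-\frac{\kappa_1(\rho-\bar\rho)}{256}=mf.$$

*Higher degrees.* All nodes except $V_0,V_1$ have $|\kappa|\le1$. The term added to $p$ at $V_0$ has mean zero in $\xi_{V_0}$, so it does not affect $t$ at $V_1$. The two large factors therefore add rather than multiply. By (4.5), for $n\ge3$,
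$$\|p^{(n)}\|_2\le2^6(1+|\kappa_0|+|\kappa_1|)\|p_0^{(n)}\|_2\le K_0r^{-2}(8r)^n\eta,$$
where $K_0$ does not depend on $r$. Hence $4^{-n}\|p^{(n)}\|_2\le8K_0r\eta$. Fix $r\le1/(16K_0)$ and apply (4.7). ∎

Iterating the lemma gives the following statements, for a small absolute constant $\tau_0$.

**(I1)** If $\sigma\le2^{-n}\tau$ with $\tau\le\tau_0$, then $n$ stages of gain 2 give signal $2^nf+O(\tau^2)$ and impurity at most $\eta+O(\tau^2)$.

**(I2)** If $n\sigma\le\tau_0$, then $n$ stages of gain 1 give signal $f+O(n\sigma^2)$ and impurity at most $\eta+O(\sigma^2)$. All intermediate sizes are at most $2\sigma$.

Indeed, $\sigma_{j+1}\le m\sigma_j(1+K\sigma_j)$ yields $\sigma_j\le2m^j\sigma$ by induction in both cases. It remains to sum the errors.

A stage preserves the signal, but forgets the realized values of its input very quickly.

**Lemma 4.4 (Forgetting).** *Apply $N$ stages of gain 1 to a pair with $N\sigma\le\tau_0$, and smooth the result. Redraw this smoothed pair from its conditional law given $S$, independently of everything else. This changes its joint law with the nodes created before the first stage by at most $K(K\sigma^{1/7})^N$ in total variation.*

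*Proof.* Fix $S=s$ and consider one stage. For $(i,j)\ne(0,0)$, put
$$M_{ij}(\xi_1,\xi_2)=E[h_i(X)h_j(W)\,|\,\xi_1,\xi_2,S=s].$$
Under $\nu$, the forms $X,W$ are independent of $\xi_1,\xi_2$. Lemma 4.2 gives $\|\sqrt D-1\|_2=O(\sigma)$. With (4.2), we get
$$E[|M_{ij}|\,|\,S=s]=\int\operatorname{sign}(M_{ij})\,h_i(X)h_j(W)(\sqrt D+1)(\sqrt D-1)\,d\nu=O(4^{i+j}\sigma).$$
By (4.2), the norm of $M_{ij}$ in $L^8(D_0\nu)$ is at most $4^{i+j}$. Interpolation bounds its norm in $L^4(D_0\nu)$ by $O(4^{i+j}\sigma^{1/7})$.

The density $D_0$ is an average of Gaussian likelihood ratios. Jensen's inequality gives
$$\log D_0\ge-\frac{r^2(\xi_1^2+\xi_2^2+2)}{2(1-r^2)},$$
so $\int D_0^{-1}d\nu\le K$. By the Cauchy–Schwarz inequality, $\|M_{ij}\|_{L^2(\nu)}=O(4^{i+j}\sigma^{1/7})$.

Given $S=s$, the successive smoothed pairs form a Markov chain. Its transition $\nu$-densities have the form
$$1+\sum_{(i,j)\ne(0,0)}r^{i+j}M_{ij}(\xi_1,\xi_2)h_i(\xi_1')h_j(\xi_2').$$
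The sum has norm $O(\sigma^{1/7})$ in $L^2(\nu\otimes\nu)$. Each transition thus contracts the $L^2(\nu)$ distance between two densities by a factor $K\sigma^{1/7}$.

Apply this to two conditional densities of the first smoothed pair: the one given all earlier nodes, and the one given only $S$. By Mehler's formula and (4.2), their distance has bounded expectation. The claim follows. ∎

Residuals depend on the law of the parents, so redrawing also changes the kernels of later nodes. The next lemma bounds this effect.

**Lemma 4.5 (Stability).** *Consider two laws of a vector containing $x,z$, at total variation distance at most $\Delta\le1$. Under both, let $x$ be standard normal and let $(x,z)$ have a density. Append a node (3.1) to each, using the respective residual. The new distance is at most $K\Delta\log(e/\Delta)$, where $K$ depends only on $\kappa$.*

*Proof.* Let $\Delta(x)$ be the distance between the conditional laws of $z$, so that $E\Delta(x)\le\Delta$. The two residuals satisfy $|\Phi(R')-\Phi(R)|\le\Delta(x)$. Under the first law, $R$ is standard normal given $x$. By (4.1),
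$$E[\min(1,|R'-R|)\,|\,x]\le K\int\min\big(\varphi(y),(1+|y|)\Delta(x)\big)\,dy\le K\Delta(x)\log\frac e{\Delta(x)} .$$
The two kernels have distance at most $K\min(1,|R'-R|)$. Jensen's inequality completes the proof. ∎

### 4.4 Using the non-Gaussian copula

**Lemma 4.6 (Seed).** *Let $C$ be non-Gaussian with a density. There is a PCBN on a 2-DAG with eleven nodes, with $C$ on one arrow and otherwise Gaussian parameters with rational squares, which contains nodes $S_1,S_2,A,B$ such that:*

1. *$S_1$ and $S_2$ are independent;*
2. *$(A,B)$ is a pair on $S_1$ and on $S_2$, with the same signal $g$;*
3. *$g$ is nonconstant and entire, with $|g(z)|\le\frac12e^{(\operatorname{Im}z)^2/6}$.*

*Proof.* Let $Z_1$ be a root, and let $Z_1\to Z_2$ carry $C$. Then $Z_2$ is a square integrable function of the independent standard normal variables $Z_1$ and $R(Z_2\,|\,Z_1)$. Denote its Hermite coefficients by $q_{ij}$. As $C$ is not Gaussian, some $q_{ij}$ with $n=i+j\ge2$ is nonzero. For $Z_3=[\alpha Z_1+\beta R(Z_2\,|\,Z_1)]$, we have
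$$E[Z_2h_n(Z_3)]=\sum_{i+j=n}\binom ni^{1/2}q_{ij}\alpha^i\beta^j.$$
Choose rational $\alpha,\beta$ with $\alpha^2+\beta^2<1$ for which this does not vanish.

With a new root $Z_4$, put $S_0=[\frac12Z_3+\frac12Z_4]$ and $A=[\frac12Z_3-\frac12Z_4]$. These nodes are independent, and
$$E[Z_2A\,h_{n-1}(S_0)]=\sqrt n\,2^{-n}E[Z_2h_n(Z_3)]\ne0.$$
Hence $G_0(s)=E[AZ_2\,|\,S_0=s]$ is not almost everywhere constant.

For $0<\lambda\le1/2$, put $Z_5=[\lambda Z_2]$ and $B=[\frac12R(Z_5\,|\,S_0)]$. Then $(A,B)$ is a pair on $S_0$ whose signal $G_\lambda$ satisfies $|G_\lambda|\le1/2$. We show that $G_\lambda/\lambda\to G_0/2$ pointwise as $\lambda\to0$.

Fix $S_0=s$ and write $R(Z_5\,|\,S_0)=\psi_\lambda(Z_5)$, where
$$\Phi(\psi_\lambda(y))=E\Big[\Phi\Big(\frac{y-\lambda Z_2}{\sqrt{1-\lambda^2}}\Big)\,\Big|\,S_0=s\Big].$$
Thus $\psi_\lambda(y)\to y$. Choose $c$ with $P(|Z_2|\le c\,|\,S_0=s)\ge1/2$. The displayed probability and its complement are both at least $\Phi(-2|y|-c)/2$. Hence $|\psi_\lambda(y)|\le K_s(1+|y|)$, and $\psi_\lambda\to h_1$ in $L^2(\nu)$.

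Since $S_0$ contains fresh noise, the conditional law of $Z_2$ given $S_0=s$ has a bounded $\nu$-density. Mehler's formula and $E[A\,|\,S_0]=0$ now give
$$2G_\lambda(s)=\sum_{j\ge1}\lambda^j\langle\psi_\lambda,h_j\rangle E[Ah_j(Z_2)\,|\,S_0=s]=\lambda G_0(s)+o(\lambda).$$
We can therefore fix a rational $\lambda$ for which $G_\lambda$ is not almost everywhere constant.

Finally, take a root $Z_6$ and put $S_1=[\frac12S_0+\frac12Z_6]$ and $S_2=[\frac12S_0-\frac12Z_6]$. Then 1 and 2 hold with $g(s)=EG_\lambda(s/2+\sqrt3\,\varepsilon/2)$. This smoothing multiplies the $j$-th Hermite coefficient by $2^{-j}$, so $g$ is nonconstant. Writing $g$ as an integral against a Gaussian density gives the rest of 3. ∎

### 4.5 Representing programs as networks

A *program* works with finitely many registers. Each holds a function of $S_1$ or a function of $S_2$, and we require all these functions to be bounded by 4 in absolute value. Initially, $1$ and $g(S_i)$ are available as functions of $S_i$, for $i=1,2$. An instruction stores
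$$c\,E\Big[\prod_{l=1}^n(F_l+G_l)\,\Big|\,S_i\Big],\qquad c\in\{\tfrac12,1\},\quad i\in\{1,2\}, \tag{4.8}$$
in a register. Each $F_l$ and $G_l$ is zero or, up to sign, the content of a register.

The factors are read one at a time. Between two readings, the program may execute other instructions, which are not themselves interrupted. The *length* $L$ of the program is the total number of factors. Sums, differences, products and halves of functions of the same control are special cases of (4.8).

**Proposition 4.7 (Representing programs).** *For each $\zeta>0$, there are $\tau>0$ and a finite set of Gaussian parameters with rational squares such that the following holds. Every program can be translated in polynomial time into an extension of the seed by $O(L^3)$ nodes, with these parameters and at most two parents each. If the last result $F$ satisfies $\|F\mp1\|_\infty\le\tau$, two output nodes satisfy $\pm\operatorname{corr}(Z,Z')\ge1-\zeta$. The number of alive nodes is bounded in terms of the number of registers. Neither the translation nor its constants depend on the copula in the seed.*

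*Proof.* Let $N=K_1L^2$ with a large integer $K_1$, and put $\delta=2^{-N}$. A pair on $S_i$ *stores $F$ with error $\omega$* if $\|f-\delta F\|_\infty\le\delta\omega$ and $\eta\le\delta\omega$. We first analyze an *ideal network*, in which certain pairs are redrawn as in Lemma 4.4. The actual network has the same nodes (3.1), but omits the redrawing.

*Step 1: Initial values.* Apply $x\mapsto[x/2]$ repeatedly, $N$ times, to both nodes of the seed pair. This gives signal $\delta^2g$ and impurity at most $\delta^3$. A root, together with the result of $2N$ such steps applied to it, has signal $\delta^2$ and impurity at most $\delta^4$. By (I1), $N$ stages of gain 2 store $g$ and $1$ with error $O(\delta)$.

*Step 2: Links.* Suppose $F$ is stored on $S_i$ with error $\omega\le1$. Call a node a *carrier* if it is independent of $(S_1,S_2)$. A *link for $\pm F$* transforms a carrier $X_{\rm in}$ as follows.

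Apply $N+1$ stages of gain 1 to the stored pair. In the last stage, redraw the smoothed input given $S_i$, and use $[\pm rX_{\rm in}]$ in place of the root $X$. Output $X_{\rm out}=[rW]$. A link for zero outputs a new root.

After redrawing, $[\pm rX_{\rm in}]$ is independent of the controls and the smoothed input jointly. So it behaves exactly like a root. Given $(S_1,S_2)$, the link is therefore a Markov kernel which preserves $\nu$ and uses only fresh randomness. In particular, $X_{\rm out}$ is a carrier.

On the centered functions in $L^2(\nu)$, this kernel has the Hermite matrix $(\pm r)^ir^ja'_{ij}$, where $a'_{ij}$ belongs to the output of the last stage. Let $\Pi_1$ be the projection onto $h_1$, and put $\omega'=\omega+N\delta$. By (I2), the kernel equals
$$\pm r^2\delta F\,\Pi_1+O(\delta\omega') \tag{4.9}$$
in operator norm, uniformly in the controls.

*Step 3: Instructions.* To realize a factor $F_l+G_l$, take a carrier $X$ and a new root $X'$. Form $X^\pm=[\frac12X\pm\frac12X']$. Send $X^+$ through a link for $F_l$ and $X^-$ through a link for $G_l$. Given the controls, the outputs $W^\pm$ are independent standard normal variables, and hence they are so unconditionally. The next carrier is $[\frac12W^++\frac12W^-]$.

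Write the two link kernels on $L^2(\nu)$ as $\Pi_0+\mathsf E^\pm$, where $\Pi_0$ projects onto constants and $\mathsf E^\pm$ is given by (4.9). Their tensor product is
$$\Pi_0\otimes\Pi_0+\mathsf E^+\otimes\Pi_0+\Pi_0\otimes\mathsf E^-+O(\delta^2).$$
Splitting and recombining are contractions, and each contributes a factor $1/2$ on $h_1$. So the kernel from one carrier to the next acts on centered functions as
$$\tfrac14r^2\delta\,\big((F_l+G_l)\Pi_1+O(\omega')\big).$$

Start from a root $X_0$ and connect the $n$ factors of (4.8) in series, ending at $X_n$. The kernels multiply to
$$(\tfrac14r^2\delta)^n\Big(\prod_l(F_l+G_l)\,\Pi_1+O(K^n\omega')\Big).$$
Averaging the matrix entries over the other control gives the Hermite coefficients of $(X_0,X_n)$ as a pair on $S_i$. Since $r$ is a power of two, we can use (I1) to raise the prefactor to $c\delta$. This stores (4.8) with error at most $K^n(\omega+N\delta)$, where $\omega$ bounds all earlier errors.

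By induction, all errors are at most $K^LN\delta$. This is at most $\min(1,\tau)$ for large $K_1$.

*Step 4: Output.* Let $\tau$ be a small power of two, chosen before $K_1$. By (I1), we amplify the last result to a pair with signal $\pm\tau+O(\tau^2)$ and impurity $O(\tau^2)$. Smooth it and append $V=[\beta R(\xi_2\,|\,\xi_1)]$ with $\kappa=-\Lambda/(r^2\tau)$, where $\Lambda$ is a fixed positive integer.

Here $t=\mp r^2\tau\xi_1+O(\tau^2)$ in $L^2(\nu)$. By the first part of Lemma 4.2, $\kappa(R-\xi_2)\mp\Lambda\xi_1\to0$ in probability as $\tau\to0$. So the law of $(\xi_1,\xi_2,\xi_V)$ converges in total variation to that of $(\xi_1,\xi_2,\varepsilon\pm\Lambda\xi_1)$, with $\xi_1,\xi_2,\varepsilon$ independent. The convergence is uniform over programs.

Put $Z=\xi_1$ and $Z'=[\beta'R(V\,|\,\xi_2)]$. We have $R(V\,|\,\xi_2)=R(\xi_V\,|\,\xi_2)$. For laws with standard normal margins, correlation is uniformly continuous in total variation. Lemma 4.5 thus gives
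$$\operatorname{corr}(Z,Z')\to\pm\beta'\Lambda/\sqrt{1+\Lambda^2}.$$
Choose $\Lambda$ large, $\beta'$ rational and close to one, and then $\tau$ small. In the ideal network, $\pm\operatorname{corr}(Z,Z')\ge1-\zeta/2$.

*Step 5: Removing the redrawing.* Each factor uses $O(N)$ nodes, including its share of the amplification. So there are $d=O(LN)$ nodes in total. At any time, the alive nodes are the controls, the stored pairs, boundedly many carriers, and nodes of the seed or of the current stage. Their number is bounded as claimed.

Compare the laws of the alive nodes in the two networks. By Lemma 4.4, each redrawing adds at most $K(K\delta^{1/7})^N\le2^{-N^2/8}$ to their distance. By Lemma 4.5, each new node multiplies a bound $\Delta\ge2^{-N^2/8}$ by at most $KN^2$. The final distance is at most
$$d\,(KN^2)^d\,2^{-N^2/8}=2^{O(LN\log N)-N^2/8}.$$
This is arbitrarily small for large $K_1$, uniformly in $L$. The two correlations then differ by at most $\zeta/2$. ∎

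### 4.6 Proof of Theorem 4.1

A single nonconstant signal supplies arbitrarily many almost uniform bits.

**Lemma 4.8 (Bits).** *Let $g$ be as in Lemma 4.6, and let $S$ be one of the controls. For all $n,b$, there are functions $x_l\in\{-1,1\}$ and $\tilde x_l\in[-1,1]$ of $S$, $1\le l\le n$, such that:*

1. *the law of $(x_1,\dots,x_n)$ is within $2^{-b}$ of uniform in total variation;*
2. *$E|\tilde x_l-x_l|\le2^{-b}$;*
3. *each $\tilde x_l$ is computed by an explicit program without interruptions, of length polynomial in $n+b$, with an absolute number of registers.*

See Appendix A.2 for the proof.

*Proof of Theorem 4.1.* Deciding a formula $\mathsf Q_1x_1\cdots\mathsf Q_nx_n\,\Psi(x)$, with $\mathsf Q_j\in\{\exists,\forall\}$ and $\Psi$ in conjunctive normal form, is PSPACE-complete (Stockmeyer and Meyer, 1973). We evaluate it by arithmetization, in the spirit of Shamir (1992).

Let $\Psi_j(x_1,\dots,x_j)\in\{0,1\}$ be the truth value after quantifying the variables $x_{j+1},\dots,x_n$. For $j=n,\dots,0$, we compute a function $F_j$ of one control with $|F_j|\le2$ and small error $e_j=E|F_j-\Psi_j(x)|$. Here $x$ denotes the bits of that control.

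For $j=n$, represent each clause by $1-\prod(1\mp\tilde x_l)/2$, the product running over its literals, and multiply the clauses. Then $e_n\le|\Psi|2^{-b}$, where $|\Psi|$ is the number of literal occurrences.

Given $F_j$, let $S'$ be the other control, with bits $y$ and approximations $\tilde y$. Compute
$$H=E\Big[F_j\prod_{l<j}\tilde x_l(\tilde x_l+\tilde y_l)\,\Big|\,S'\Big].$$
This is one instruction (4.8). Each approximate bit is recomputed when it is needed, so the number of registers is an absolute constant.

The controls are independent. Replace $F_j$ by $\Psi_j(x)$, then $\tilde x$ by $x$, and then the law of $x$ by the uniform law. This shows that, uniformly in $S'$,
$$|H-H_j(\tilde y)|\le K^n(e_j+2^{-b}),\qquad H_j(\tilde y)=2^{-j}\sum_{x\in\{-1,1\}^j}\Psi_j(x)\prod_{l<j}(1+x_l\tilde y_l). \tag{4.10}$$
The function $H_j$ is multilinear and maps $[-1,1]^{j-1}$ to $[0,1]$. At a sign vector $y$, it is the average of $\Psi_j(y,1)$ and $\Psi_j(y,-1)$. Put
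$$F_{j-1}=3H-2H^2\ \text{ if }\mathsf Q_j=\exists,\qquad F_{j-1}=2H^2-H\ \text{ if }\mathsf Q_j=\forall .$$
These polynomials give the correct truth values at $0$, $\frac12$ and $1$.

As long as the bound in (4.10) is at most $1/10$, all registers are bounded by 4, $|F_{j-1}|\le2$, and $e_{j-1}\le K^n(e_j+2^{-b})$. A choice $b=O(n^2+\log|\Psi|)$ makes all these errors smaller than any prescribed constant. As $H_1$ is constant, (4.10) shows that $2F_0-1$ is uniformly within $\tau$ of $1$ if the formula is true, and of $-1$ otherwise.

The program has polynomial length. Proposition 4.7 translates it into a network with the required correlation, and Proposition 3.2 gives A1 with an absolute $k'$. The copula $C$ occurs only in the seed, so A2 holds. The reduction depends on $C$ only through finitely many rational constants. ∎

### 4.7 Consequences

Both restrictions in Theorem 4.1 are sharp. Without the arrow carrying $C$, Proposition 3.4 applies. With at most one parent per node, no residuals occur, and simulation needs only one conditional quantile of a pair copula per arrow. In particular, we obtain a characterization of the Gaussian copulas.

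**Corollary 4.9 (Dichotomy).** *Assume P ≠ PSPACE, and let $C$ have a density. Then $C$ is Gaussian only if it is one of the copulas admitted by Proposition 3.4 up to the choice of its parameter, and otherwise the approximation problem is intractable. Precisely:*

1. *If $C$ is Gaussian with a polynomial time computable parameter, then for every finite $\Gamma$ with rational squares, correlations in networks satisfying A1 and A2 can be approximated within $1/2$ in polynomial time.*
2. *If $C$ is not Gaussian, this fails for some such $\Gamma$.*

*Proof.* The proof of Proposition 3.4 uses only $O(d)$ digits of each parameter, which gives 1. Theorem 4.1 with $\zeta=1/4$ gives 2. ∎

Next, representing the *graph* by a truncated R-vine does not allow us to compute a representation of the *distribution*.

**Corollary 4.10 (No efficient conversion to a vine).** *Assume BPP ≠ PSPACE, and let $C$ be non-Gaussian with a density. For a suitable finite $\Gamma$, no randomized polynomial time algorithm approximates $P(ZZ'>0)$ within $1/3$ for all networks satisfying A1 and A2. In particular, no polynomial time algorithm converts all these networks into R-vine copulas which can be simulated in polynomial time and lie within total variation distance $1/4$. This holds regardless of their structure, families and truncation level.*

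*Proof.* If $\operatorname{corr}(Z,Z')\ge1-\zeta$, then $E(Z-Z')^2\le2\zeta$. Hence
$$P(ZZ'\le0)\le P(|Z|\le\zeta^{1/3})+P(|Z-Z'|\ge\zeta^{1/3})\le3\zeta^{1/3}.$$
The negative case is symmetric. For small $\zeta$, the stated approximation therefore solves the problem of Theorem 4.1. Simulating the vine would provide such an approximation. ∎

The last consequence needs no assumption from complexity theory.

**Corollary 4.11 (No Gaussian substitute).** *Let $C$ be non-Gaussian with a density, and let $\zeta>0$. For some finite $\Gamma$, there is a network satisfying A1 and A2 with $\operatorname{corr}(Z,Z')\ge1-\zeta$, such that replacing $C$ by any Gaussian copula gives $\operatorname{corr}(Z,Z')\le-1+\zeta$.*

*Proof.* Choose $j$ with $2^{-j}<\operatorname{Var}g(S_1)$. By conditioning on $S_2$, a program computes $\operatorname{Var}g(S_1)-2^{-j}$. It then approximates the sign of this number by iterating $x\mapsto(3x-x^3)/2$. If $C$ is replaced by a Gaussian copula, the seed is jointly Gaussian. Its signal is then constant, and the computed number is $-2^{-j}$. Proposition 4.7 applies in both cases. ∎

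## 5 Conclusion

We showed that the tractability of sparse Gaussian DAGs does not survive the admission of any non-Gaussian pair copula with a density. One arrow suffices, however close its copula is to a Gaussian one. The obstacle is not the dimension of the integrals, since only boundedly many variables are alive at any time. It is the repeated use of residuals computed from the law of earlier nodes. This supports the order of steps chosen by Müller and Czado (2016), who pass to a vine before they exchange the copulas.

The result concerns the worst case. The constant $k'$ has not been optimized, and $\Gamma$ contains fixed correlations close to $\pm1$. We make no claim about fitting a model to data, or about networks in which Gaussian copulas are unavailable. It remains open how strong the Gaussian dependence must be for hardness to occur.

## Appendix A: Proofs

### A.1 Proof of Proposition 3.2

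Extend the lifetimes slightly so that they end at distinct times. Number the nodes $v_1,\dots,v_d$ by decreasing end time. We build an R-vine on $v_1,\dots,v_j$ by induction on $j$, identifying its nodes and edges with the sets of variables they involve.

We maintain the following property. If the variables are listed in order of creation, each initial segment occurs in the vine and is an endpoint of the next one.

Let $I_1\subset\dots\subset I_{j-1}$ be the initial segments before $v_j$ is added, and put $I_0=\emptyset$. For $1\le i<j$, join $I_{i-1}\cup\{v_j\}$ to $I_i$ in $T_i$. This adds a leaf to each tree, respects the proximity condition and maintains the property. The new edge of $T_i$ is $v_j,w\,|\,I_{i-1}$, where $\{w\}=I_i\setminus I_{i-1}$.

At most $k'$ other nodes are alive at the end time of $v_j$, and they come first among $v_1,\dots,v_{j-1}$ in order of creation. For $i>k'$, they therefore all belong to $I_{i-1}$, and $w$ is created after that time. Adjacent nodes of the moral graph have overlapping lifetimes. So every path from $v_j$ to $w$ in the moral graph meets $I_{i-1}$. This implies d-separation. ∎

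### A.2 Proof of Lemma 4.8

We use two classical results.

*Cartan's estimate* (Levin, 1964, Chapter I, Theorem 11). Let $F$ be holomorphic on $|z|\le2e\varrho$, with $F(0)=1$ and maximum modulus $M$. Let $0<a\le3e/2$. On $|z|\le\varrho$, outside discs whose radii sum to at most $4a\varrho$,
$$\log|F(z)|\ge-\Big(2+\log\frac{3e}{2a}\Big)\log M.$$

*The Erdős–Turán inequality* (Montgomery, 1994, Chapter 1). For a random angle $\psi$, an arc $I$ and an integer $m\ge1$,
$$\Big|P(\psi\in I)-\frac{|I|}{2\pi}\Big|\le K\Big(\frac1m+\sum_{j=1}^m\frac{|Ee^{\mathrm ij\psi}|}j\Big).$$

We prove claims 1 and 2 with errors $O(2^nb2^{-b})$ for large $b$. Enlarging $b$ then gives the stated form. Constants may depend on $g$.

Put $\theta=\arccos g$. On the real line, $|g|\le1/2$, and $g'$ and $g''$ are bounded. Hence $\theta''$ is bounded and $|\theta'|\ge|g'|$. Choose a real $s_0$ with $g'(s_0)\ne0$. Apply Cartan's estimate to $g'(s_0+z)/g'(s_0)$, with $\varrho=b$ and $a=2^{-b}/b$. By Lemma 4.6 and Cauchy's estimate, $\log M=O(b^2)$. Thus, for a constant $K_2$,
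$$P\big(|\theta'(S)|\le2^{-K_2b^3}\big)=O(2^{-b}).$$

Put $v=2^{-K_2b^3-b}$ and $\chi=\theta'/(\theta'^2+v^2)$. For $u>0$, Gaussian integration by parts gives
$$Ee^{\mathrm iu\theta}=E\Big[e^{\mathrm iu\theta}\frac{v^2}{\theta'^2+v^2}\Big]+\frac1{\mathrm iu}E\big[e^{\mathrm iu\theta}(S\chi-\chi')\big]=O(2^{-b})+O\Big(\frac1{uv^2}\Big),$$
where all functions are evaluated at $S$. So there is $J=O(b^3)$ such that this is $O(2^{-b})$ for all $u\ge2^J$. Now use the Erdős–Turán inequality with $m=2^b$. For every $j\ge J$, the angle $2^j\theta$ gives each arc its uniform probability up to $O(b2^{-b})$.

Define $x_l=\operatorname{sign}\cos(2^{J+l-1}\theta)$. Each sign pattern of $(x_1,\dots,x_n)$ corresponds to two arcs of length $\pi2^{-n}$ for the angle $2^J\theta$. This proves 1.

A program computes $\cos(2^{J+l-1}\theta)$ from $g$ by iterating $x\mapsto2x^2-1$. Except with probability $O(b2^{-b})$, the result has absolute value at least $2^{-b}$. The odd map $x\mapsto(3x-x^3)/2$ preserves $[0,1]$. It multiplies $x\in[0,\frac12]$ by at least $11/8$, and it multiplies $1-x$ by at most $3/4$ for $x\in[\frac12,1]$. After $O(b)$ iterations, we obtain $\tilde x_l\in[-1,1]$ within $2^{-b}$ of $x_l$ outside the exceptional event. This proves 2 and 3. ∎
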